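# A Midpoint Proof of the Parity Lower Bound for Gaussian Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Bengio, Delalleau and Le Roux: an affine combination of Gaussians of equal width, centered on vertices of $\{0,1\}^d$, needs at least $2^{d-1}$ Gaussians to have the sign of the parity function. If some edge of the cube contains no center, we multiply the combination by the Gaussian centered at the midpoint of that edge. The signs are unchanged, yet every term now ignores one of the input bits, which is impossible for parity. The proof uses no induction, no linear algebra and no earlier result.

## 1 Introduction

A Gaussian kernel machine classifies an input $x$ by the sign of a weighted sum of Gaussians plus a bias. When its centers belong to the cube $X_d=\{0,1\}^d$, its decision function is

$$f(x)=b+\sum_{y\in X_d}\alpha_yK_\sigma(y,x),\qquad K_\sigma(y,x)=\exp\left(-\frac{\|x-y\|^2}{\sigma^2}\right), \tag{1}$$

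with $b$ and the $\alpha_y$ real. We call $y$ a **center** if $\alpha_y\neq0$. The centers of a support vector machine are training examples, so a lower bound on their number is also a lower bound on the size of the training set.

The main theorem of (Bengio, Delalleau and Le Roux, 2005), their Theorem 4.5, states that $f$ needs $2^{d-1}$ centers to represent parity, whatever the width and the bias (see also (Bengio, Delalleau and Le Roux, 2006)). We prove this theorem in section 4.1, which depends only on eq. 1.

The idea can be seen on a single bit $t\in\{0,1\}$. A Gaussian centered at $\frac12$ cannot tell the two values of $t$ apart, and neither can the product of two Gaussians of equal width centered at $0$ and $1$. The midpoint of an edge without centers lets us use the first fact for the bias and the second for all the other terms.

## 2 Earlier Lower Bounds for Parity

### 2.1 Polynomials and Nearest Neighbors

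A polynomial with the sign of parity on $X_d$ has degree at least $d$ (Minsky and Papert, 1969). The standard explanation is that a function which ignores a bit is uncorrelated with parity (see e.g. (Aspnes et al., 1994)). We borrow this observation and include its one-line proof. Multiplying by a positive function before invoking a degree bound is also a familiar device, used to clear the denominators of rational functions (Paturi and Saks, 1994; Hsu, 2026). Our contribution is the choice of the multiplier.

When $b=0$, dividing eq. 1 by $K_\sigma(0,x)$ gives a multilinear polynomial in the variables $e^{2x_k/\sigma^2}$. This case is thus a variant of the sparsity bounds of Minsky and Papert and of (Basu et al., 2008, section 3), where the proofs are inductive. A non-zero bias does not become a multilinear monomial under this substitution. A similar change of variables appears in (Hajnal, Liu and Turán, 2020), who also show that a nearest neighbor rule for parity with prototypes in $X_d$ must use every vertex.

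### 2.2 Kernel Machines

The original proof is the only proof of the full theorem that we know of in the literature. It has three stages:

1. An induction on $d$ determines the sign of every coefficient when $b=0$.
2. The invertibility of the Gaussian Gram matrix (Micchelli, 1986) is used to rewrite the bias as a combination of Gaussians.
3. An eigenvector computation shows that the coefficients of this combination are all equal. By the first stage, zero coefficients of $f$ then cannot occur in both parity classes.

These stages can be shortened using the standard fact that the Gram matrix is a Kronecker power of a $2\times2$ matrix. One then computes its inverse, applies it to the constant vector, and compares signs with $b$. The proof below needs none of these steps, in either form.

Later work on kernel methods and parity bounds other quantities, such as the number of examples required for a small squared error (Simon et al., 2021; Hsu, 2025). Here only the sign of $f$ is prescribed, and the margin may be arbitrarily small.

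## 3 Summary of the Results

Section 4 establishes the following.

- *If $f$ has the sign of parity, every edge of the cube contains a center.* The bound $2^{d-1}$ follows by counting parallel edges.
- *A machine attaining this bound has one of the two parity classes as its set of centers.*
- *If the bias is replaced by a polynomial of degree less than $r$, at least $2^{d-r}$ centers are still needed.*

The first statement gives the theorem at full strength. The other two are by-products.

## 4 Minimum Number of Centers Required for Parity

### 4.1 Every Edge Contains a Center

A point $x=(x_1,\dots,x_d)\in X_d$ is *even* or *odd* according to the sum of its bits. A function *solves the parity problem* if it is positive at the even points and negative at the odd points. An *edge* is a pair of points of $X_d$ that differ in exactly one bit. A function on $X_d$ *ignores* a bit if flipping that bit never changes its value.

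**Theorem 4.1** (Bengio, Delalleau and Le Roux, 2005). *Let $d\geq1$ and $\sigma>0$. If the function $f$ of eq. 1 solves the parity problem, then at least $2^{d-1}$ of the coefficients $\alpha_y$ are non-zero.*

*Proof.* The $2^{d-1}$ edges parallel to a given axis are disjoint, so it suffices to show that every edge contains a center. Suppose that some edge $E$ contains none, let $m\in\mathbb{R}^d$ be its midpoint, and consider on $X_d$ the function

$$g(x)=f(x)K_\sigma(m,x)=bK_\sigma(m,x)+\sum_{y\notin E}\alpha_yK_\sigma(y,x)K_\sigma(m,x). \tag{2}$$

Each term on the right ignores a bit:

- Let $j$ be the direction of $E$, so that $m_j=\frac12$. The term $bK_\sigma(m,x)$ involves $x_j$ only through $(x_j-\frac12)^2$, which always equals $\frac14$.
- A vertex $y\notin E$ differs from $m$ in some coordinate $k\neq j$, so that $\{y_k,m_k\}=\{0,1\}$. The product $K_\sigma(y,x)K_\sigma(m,x)$ involves $x_k$ only through $x_k^2+(x_k-1)^2$, which always equals $1$.

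A function that ignores a bit has the same sum over the even points as over the odd points, since flipping that bit is a bijection between the two sets. Adding up the terms, we find that $g$ has the same sum over both sets. But $g$ has the sign of $f$, so one sum is positive and the other is negative, a contradiction. □

### 4.2 Consequences of the Argument

We now write $\gamma=e^{-1/\sigma^2}\in(0,1)$, and set $\mathrm{parity}(x)=1$ for even $x$ and $-1$ for odd $x$. Two vertices that differ in $h$ bits satisfy $K_\sigma(y,x)=\gamma^h$.

**Remark 4.2.** The bound is tight, as observed in (Bengio, Delalleau and Le Roux, 2005, Remark 4.6). For $x\in X_d$, the binomial formula gives

$$2\sum_{y\text{ even}}K_\sigma(y,x)-(1+\gamma)^d=(1-\gamma)^d\,\mathrm{parity}(x),$$

so the even points suffice as centers, for every width. Conversely, suppose that a solution has exactly $2^{d-1}$ centers. Each of the $2^{d-1}$ disjoint edges in any given direction contains at least one center, hence exactly one. Centers and non-centers therefore alternate along every path in the cube, and the centers form a parity class.

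**Remark 4.3.** The inductive lemma of the original proof (Lemma 4.4 there) states that $\alpha_z$ has the sign of $\mathrm{parity}(z)$ when $b=0$. We did not use it, but it follows on replacing the midpoint by the vertex $z$. For each $y\neq z$, the product $K_\sigma(y,x)K_\sigma(z,x)$ ignores a bit in which $y$ and $z$ differ. Hence

$$0<\sum_{x\in X_d}\mathrm{parity}(x)f(x)K_\sigma(z,x)=\alpha_z\sum_{x\in X_d}\mathrm{parity}(x)K_\sigma(z,x)^2=\alpha_z\,\mathrm{parity}(z)\,(1-\gamma^2)^d.$$

Replacing the edge by a larger face shows that a polynomial term of low degree does not remove the exponential cost.

**Proposition 4.4.** *Let $1\leq r\leq d$, and let $f$ be as in eq. 1 with $b$ replaced by a polynomial in $x$ of degree less than $r$. If $f$ solves the parity problem, then it has at least $2^{d-r}$ centers.*

*Proof.* Fixing the last $d-r$ bits partitions $X_d$ into $2^{d-r}$ faces. Suppose that one of them, $E$, contains no center. Let $m$ be the average of its vertices and define $g$ by eq. 2. Since $m_1=\dots=m_r=\frac12$, the factor $K_\sigma(m,x)$ ignores each of the first $r$ bits. Every monomial of $b$ omits one of these bits, so its product with $K_\sigma(m,x)$ ignores that bit. Every vertex $y\notin E$ has a coordinate $k>r$ with $\{y_k,m_k\}=\{0,1\}$, so its term ignores bit $k$. Thus $g$ has equal sums over the even and the odd points, which contradicts its signs. □

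## 5 Conclusion

After multiplication by one Gaussian, the parity lower bound for kernel machines reduces to pairing even points with odd ones, and the same pairing disposes of the bias. The proof also shows where the two hypotheses enter: centers on the cube give $\{y_k,m_k\}=\{0,1\}$, and a common width makes the two squared distances in that coordinate add up to a constant in the exponent. Some restriction on the centers is necessary, since $d+1$ narrow Gaussians placed on the diagonal of the cube can represent parity (Bengio, Delalleau and Le Roux, 2005, Remark 4.8).
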